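\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}
\begin{center}
{\LARGE An elementary proof of the limit theorems for least squares estimators under small fractional noise\par}
\vspace{5mm}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We give a short proof of the theorems of Nakajima, Nakamura and Shimizu on the strong consistency and the almost sure Gaussian limit of the least squares drift estimator for a discretely observed equation with small fractional noise. Both theorems follow from one lemma of elementary calculus, for all Hurst indices $H\in(0,1)$ at once. For $H\le 1/2$ the same proof replaces $n^{1-H}$ by $n^{1-2H}$ in the conditions linking the noise level to the sample size $n$, and this is optimal.
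\end{abstract}

\section{Introduction}
Let $W=W^H$ be a fractional Brownian motion of Hurst index $H\in(0,1)$ on a probability space $(\Omega,\mathcal F,P)$, and let the real-valued process $X$ solve
\begin{equation}\label{sde}
X_t=x_0+\int_0^t b(X_s,\theta_0)\,ds+\varepsilon W_t\qquad(0\le t\le1).
\end{equation}
The function $b$ and the point $x_0$ are known. The parameter $\theta_0\in\Theta\subset\mathbb R^d$ is to be estimated from the values of $X$ at the times $t_k=k/n$. We are concerned with the least squares estimator (LSE) as $n\to\infty$ and $\varepsilon\downarrow0$.

For small Brownian noise, drift estimation is treated by Kutoyants \cite{Kut} and, from discrete data, by S{\o}rensen and Uchida \cite{SU}. Long \textit{et al.} \cite{LSS} analysed the LSE under small L\'evy noise. For fractional noise of fixed size, least squares type estimators appear in Neuenkirch and Tindel \cite{NT} and Amorino \textit{et al.} \cite{APS}. For small fractional noise and continuous observation, likelihood methods are developed by Nakajima and Shimizu \cite{NS} and Nakajima \cite{Nak}.

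The theorems discussed here are due to Nakajima, Nakamura and Shimizu \cite{NNS}, whose proof is the only one we know. Its main difficulty is the sum $\sum_k f(X_{t_k})(W_{t_{k+1}}-W_{t_k})$. This is handled by two separate arguments, both based on Young's inequality \cite{Young}. The one for $H\le1/2$ also uses the $1/H$-variation of $W$. The one for $H>1/2$ uses a change of variables for Young integrals and the convergence of $f(X)$ in H\"older norm. The limit theorem is then reached through the uniform convergence of the Hessian of the contrast.

Our main tool is the observation that $\sum_k f(X_{t_k})(X_{t_{k+1}}-X_{t_k})$ is a Riemann sum in the \emph{space} variable. However the path oscillates, this sum equals $\int_{x_0}^{X_1}f(y)\,dy$ up to an error controlled by the sum of the squared increments. We compare the integral with the same integral along the $C^1$ path $X-\varepsilon W$, and the limit appears as a difference quotient. The proof therefore needs no estimate of an integral against $W$, no separate argument for either range of $H$, and no Hessian. Its only probabilistic input is the H\"older continuity of $W$.

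The ingredients are classical. Expanding a primitive along a partition is the first step of F\"ollmer's pathwise It\^o formula \cite{Fol}. Primitives have long been used to remove stochastic integrals from scalar contrasts (see L\'ansk\'a \cite{Lan}, and for pathwise estimators Diehl \textit{et al.} \cite[Example 1]{DFM} and K\v{r}\'i\v{z} and \v{S}nup\'arkov\'a \cite{KS}). Subtracting the noise is the simplest case of the transformation of Doss \cite{Doss} and Sussmann \cite{Sus}. The Gronwall bound and the expansion of the squares in the contrast are as in \cite{LSS,NNS}. Our contribution is to show that these devices suffice for the present problem.

Section 2 states the theorems, and Section 3 contains their complete proofs. Section 4, which the proofs do not use, examines the hypotheses through two examples.

\section{Main results}
For a path $Z$ write $\delta_kZ=Z_{t_{k+1}}-Z_{t_k}$. Sums over $k$ run from $0$ to $n-1$. The contrast is
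\[
Q(\theta):=n\sum_k\Bigl|\delta_kX-\frac1n b(X_{t_k},\theta)\Bigr|^2,\qquad L(\theta):=Q(\theta)-Q(\theta_0),
\]
and the LSE $\hat\theta=\hat\theta_{n,\varepsilon}$ is any minimiser of $L$ over the closure $\overline\Theta$. Put $b_0=b(\cdot,\theta_0)$, and let $(x_t)$ be the solution of $\dot x_t=b_0(x_t)$ starting from $x_0$. The assumptions are numbered as in \cite{NNS}.
\begin{itemize}
\item[(A1)] The set $\Theta\subset\mathbb R^d$ is open, bounded and convex.
\item[(A2)] If $\theta\in\overline\Theta$ and $b(x_t,\theta)=b(x_t,\theta_0)$ for all $t\in[0,1]$, then $\theta=\theta_0$.
\item[(A3)] For some $c,N>0$ and all $y,z\in\mathbb R$ and $\theta,\theta'\in\Theta$,
\begin{gather*}
|b(y,\theta)-b(z,\theta)|\le c|y-z|,\qquad |b(y,\theta)|\le c(1+|y|),\\
|b(y,\theta)-b(y,\theta')|\le c(1+|y|^N)|\theta-\theta'|.
\end{gather*}
\item[(A4)] The gradient $h(y,\theta):=\nabla_\theta b(y,\theta)$ and its derivative $\partial_yh$ exist and are continuous on $\mathbb R\times\Theta$.
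\item[(A5)] The matrix $I(\theta_0):=\int_0^1h(x_t,\theta_0)h(x_t,\theta_0)^{\top}dt$ is positive definite.
\end{itemize}
By (A3), $b$ extends continuously to $\mathbb R\times\overline\Theta$ with the same bounds. Thus (A2) makes sense and $\hat\theta$ exists. Assumptions (A3) and (A4) ask for less smoothness than their counterparts in \cite{NNS}. Finally, set
\[
V_n:=\sum_k(\delta_kW)^2 .
\]
All limits are taken as $n\to\infty$ and $\varepsilon\downarrow0$.

\begin{thm}\label{thm1}
Assume (A1)--(A3). If $\varepsilon^2V_n\to0$ a.s., then $\hat\theta_{n,\varepsilon}\to\theta_0$ a.s. In particular, this holds in each of the following cases:
\begin{itemize}
\item[(1)] $H>\frac12$;
\item[(2)] $H\le\frac12$ and $\varepsilon^2n^{1-H}\to0$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm2}
Assume (A1)--(A5) and $n\varepsilon\to\infty$. If $\varepsilon V_n\to0$ a.s., then
\begin{equation}\label{main}
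\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta_0)\to I(\theta_0)^{-1}S(\theta_0)\quad\text{a.s.},\qquad
S(\theta_0):=\int_0^1h(x_t,\theta_0)\,dW_t .
\end{equation}
In particular, this holds in each of the following cases:
\begin{itemize}
\item[(1)] $H>\frac12$;
\item[(2)] $H\le\frac12$ and $\varepsilon n^{1-H}\to0$.
\end{itemize}
\end{thm}

Cases (1) and (2) are Theorems 1 and 2 of \cite{NNS}. The horizon $T$ of that paper is $t_n=1$ here. Any other horizon, with $t_k=kT/n$, reduces to this one by rescaling time.

\begin{remark}
The integrand of $S(\theta_0)$ is $C^1$ in $t$. So $S(\theta_0)$ exists as a Riemann--Stieltjes integral, as in \cite{NNS}, and integration by parts gives
\begin{equation}\label{S}
S(\theta_0)=h(x_1,\theta_0)W_1-\int_0^1\partial_yh(x_t,\theta_0)\,b_0(x_t)\,W_t\,dt .
\end{equation}
It is therefore a centred Gaussian vector.
\end{remark}

\begin{remark}\label{boundary}
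We state (A2) on $\overline\Theta$, following \cite{LSS}, whereas \cite{NNS} mentions only the open set $\Theta$. The boundary cannot be ignored: if (A2) is required only on $\Theta$, both theorems are false (Section \ref{counter}). Under that weaker requirement, our proofs still give both conclusions on the event that $\hat\theta$ has no limit point in $\partial\Theta$, and off this event the conclusions cannot hold. A minimiser over $\Theta$ is also a minimiser over $\overline\Theta$, so the estimator of \cite{NNS} is covered whenever it exists.
\end{remark}

\section{Proof}

\subsection{Auxiliary results}
By Kolmogorov's criterion, almost every path of $W$ is $\alpha$-H\"older for all $\alpha<H$, so that $V_n=O(n^{1-2\alpha})$. Taking $\alpha=1/2$ in case (1) and $\alpha=H/2$ in case (2) verifies the condition on $V_n$ in both theorems.

The rest of the proof is deterministic. Fix a continuous path $W$ with $W_0=0$ and a sequence $(n,\varepsilon)\to(\infty,0)$ with $\varepsilon\le1$. Constants $C$, and those implied by $O(\cdot)$, may depend on the path, but not on $n$, $\varepsilon$, $\theta$ or the function $f$ below. Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and put
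\[
\bar X_t:=X_{\lfloor nt\rfloor/n},\qquad Y_t:=X_t-\varepsilon W_t .
\]
By \eqref{sde}, $Y$ is $C^1$, with $Y_0=x_0$ and $\dot Y_t=b_0(X_t)$.

Since $|X_t-x_t|\le c\int_0^t|X_s-x_s|\,ds+\varepsilon\|W\|$, Gronwall's inequality gives $\|X-x\|\le e^c\varepsilon\|W\|$. Hence $x$, $X$ and $Y$ take values in a fixed compact interval $K$, and
\[
|X_t-X_s|\le C|t-s|+\varepsilon|W_t-W_s| .
\]
As $W$ is uniformly continuous, $\|X-\bar X\|=O(1/n)+o(\varepsilon)$. Consequently
\begin{gather}
X,\ \bar X,\ Y\to x\quad\text{uniformly on }[0,1],\label{unif}\\
r:=\|X-\bar X\|+\sum_k(\delta_kX)^2=O\Bigl(\frac1n+\varepsilon^2V_n\Bigr)+o(\varepsilon).\label{r}
\end{gather}

For a Lipschitz function $f$ on $K$, let $\|f\|_{\Lip}$ be the sum of $\sup_K|f|$ and its Lipschitz constant, and define
\[
M(f):=\sum_kf(X_{t_k})\Bigl(\delta_kX-\frac1nb_0(X_{t_k})\Bigr).
\]
Vector-valued $f$ are treated coordinate by coordinate.

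\begin{lem}\label{key}
For every Lipschitz function $f$ on $K$,
\begin{equation}\label{formula}
M(f)=\int_{Y_1}^{X_1}f(y)\,dy-\int_0^1\bigl(f(X_t)-f(Y_t)\bigr)b_0(X_t)\,dt+O(\|f\|_{\Lip}\,r).
\end{equation}
In particular, $|M(f)|\le C\|f\|_{\Lip}(\varepsilon+r)$.
\end{lem}

\begin{proof}
For $u,v\in K$ we have $|f(u)(v-u)-\int_u^vf(y)\,dy|\le\|f\|_{\Lip}(v-u)^2$. Take $u=X_{t_k}$, $v=X_{t_{k+1}}$ and sum over $k$. The oriented integrals add up, so
\begin{equation}\label{space}
\sum_kf(X_{t_k})\,\delta_kX=\int_{x_0}^{X_1}f(y)\,dy+O\Bigl(\|f\|_{\Lip}\sum_k(\delta_kX)^2\Bigr).
\end{equation}
Next, $\|fb_0\|_{\Lip}\le C\|f\|_{\Lip}$, so
\begin{equation}\label{time}
\frac1n\sum_k(fb_0)(X_{t_k})=\int_0^1(fb_0)(\bar X_t)\,dt=\int_0^1(fb_0)(X_t)\,dt+O\bigl(\|f\|_{\Lip}\|X-\bar X\|\bigr).
\end{equation}
Finally, the substitution $y=Y_t$ gives
\[
\int_{x_0}^{Y_1}f(y)\,dy=\int_0^1f(Y_t)\,b_0(X_t)\,dt .
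\]
Subtracting \eqref{time} from \eqref{space} and splitting $\int_{x_0}^{X_1}$ at $Y_1$, we obtain \eqref{formula}. The last assertion follows because $X-Y=\varepsilon W$.
\end{proof}

\subsection{Proof of the strong consistency}
Here $\varepsilon^2V_n\to0$, so $r\to0$ by \eqref{r}. Put $g_\theta=b(\cdot,\theta)-b_0$. By (A3), $\|g_\theta\|_{\Lip}\le C$ for all $\theta\in\overline\Theta$. Expanding the squares in $Q$ gives
\begin{equation}\label{L}
L(\theta)=\int_0^1g_\theta(\bar X_t)^2\,dt-2M(g_\theta).
\end{equation}
Since $L(\hat\theta)\le L(\theta_0)=0$, Lemma \ref{key} yields
\[
\int_0^1g_{\hat\theta}(\bar X_t)^2\,dt\le2M(g_{\hat\theta})\le C(\varepsilon+r)\to0 .
\]
By \eqref{unif} and the continuity of $b$ on $K\times\overline\Theta$, every limit point $\theta_*$ of $\hat\theta$ satisfies $\int_0^1g_{\theta_*}(x_t)^2dt=0$. The integrand is continuous, so $\theta_*=\theta_0$ by (A2). As $\overline\Theta$ is compact, $\hat\theta\to\theta_0$. This proves Theorem \ref{thm1}.\qed

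\subsection{Proof of asymptotic normality}\label{normality}
Now $n\varepsilon\to\infty$ and $\varepsilon V_n\to0$, so $r=o(\varepsilon)$ by \eqref{r}. We have just seen that $\hat\theta\to\theta_0$. Hence $\hat\theta$ eventually lies in a fixed closed ball $B\subset\Theta$ centred at $\theta_0$, and $\nabla Q(\hat\theta)=0$. With $f:=h(\cdot,\hat\theta)$, this equation reads
\begin{equation}\label{normal}
M(f)=\int_0^1f(\bar X_t)\,g_{\hat\theta}(\bar X_t)\,dt=J\,(\hat\theta-\theta_0),
\end{equation}
where
\[
J:=\int_0^1\!\!\int_0^1h(\bar X_t,\hat\theta)\,h\bigl(\bar X_t,\theta_0+u(\hat\theta-\theta_0)\bigr)^{\top}du\,dt .
\]
By (A4), $h$ and $\partial_yh$ are bounded and uniformly continuous on $K\times B$. Thus $\|f\|_{\Lip}\le C$, and $J\to I(\theta_0)$ by \eqref{unif}. Dividing \eqref{formula} by $\varepsilon$ and using $X=Y+\varepsilon W$, we get
\[
\frac{M(f)}{\varepsilon}=W_1\int_0^1h(Y_1+u\varepsilon W_1,\hat\theta)\,du
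-\int_0^1\!\!\int_0^1\partial_yh(Y_t+u\varepsilon W_t,\hat\theta)\,b_0(X_t)\,W_t\,du\,dt+o(1).
\]
The integrands converge uniformly, again by \eqref{unif}, and the limit of the right-hand side is the expression \eqref{S} for $S(\theta_0)$. By (A5), $J$ is eventually invertible, and \eqref{normal} gives
\[
\varepsilon^{-1}(\hat\theta-\theta_0)=J^{-1}\,\varepsilon^{-1}M(f)\to I(\theta_0)^{-1}S(\theta_0).
\]
This proves Theorem \ref{thm2}.\qed

\section{Examples and numerical comparison}

\subsection{The balance between $\varepsilon$ and $n$}
Let $H\le1/2$. It is well known that $Z_n:=n^{2H-1}V_n-1\to0$ a.s., and we recall why. The standard Gaussian variables $n^H\delta_kW$ have correlations $\rho(j-k)$, where $\rho(j)=O(|j|^{2H-2})$ does not depend on $n$. Hence $EZ_n^2=2n^{-2}\sum_{j,k}\rho(j-k)^2=O(1/n)$. Diagonalising the quadratic form gives $EZ_n^4\le15(EZ_n^2)^2$, so $\sum_nZ_n^4<\infty$ a.s.

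The conditions on $V_n$ in Theorems \ref{thm1} and \ref{thm2} therefore mean, respectively,
\[
\varepsilon^2n^{1-2H}\to0\qquad\text{and}\qquad\varepsilon n^{1-2H}\to0 .
\]
Neither can be weakened. Take the fractional Ornstein--Uhlenbeck model $b(y,\theta)=-\theta y$ with $x_0=1$, and put $f(y)=-y$. By \eqref{L}, $\hat\theta$ is the point of the interval $\overline\Theta$ nearest to $\tilde\theta:=\theta_0+M(f)/\int_0^1\bar X_t^2\,dt$. For this $f$ the error in \eqref{space} is exactly
\[
\frac12\sum_k(\delta_kY+\varepsilon\delta_kW)^2=\frac12\varepsilon^2V_n+O(1/n)+o(\varepsilon),
\]
because $|\delta_kY|\le C/n$ and $\max_k|\delta_kW|\to0$. The error in \eqref{time} is $O(1/n)+o(\varepsilon)$, and the two integrals in \eqref{formula} contribute $\varepsilon S(\theta_0)+o(\varepsilon)$. With no condition linking $\varepsilon$ and $n$, we thus have
\begin{equation}\label{ou}
\tilde\theta-\theta_0=\frac{\varepsilon S(\theta_0)+\frac12\varepsilon^2V_n+O(1/n)+o(\varepsilon)}{I(\theta_0)+o(1)} .
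\end{equation}
So $\hat\theta\to\theta_0$ if and only if $\varepsilon^2V_n\to0$. When $n\varepsilon\to\infty$, \eqref{main} holds if and only if $\varepsilon V_n\to0$. For noise of fixed size, the divergence of left-point sums for $H<1/2$ is discussed in \cite{DFM,APS}.

Formula \eqref{ou} suggests that $\hat\theta$ is centred near $\theta_0+\varepsilon^2n^{1-2H}/(2I(\theta_0))$. As an illustration, we compare this value with the simulated means reported in \cite[Table 2]{NNS} for $H=0.25$, $\varepsilon=0.1$ and $\theta_0=1$, where $2I(\theta_0)=1-e^{-2}$.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $n=100$ & $n=500$ & $n=1000$\\
\hline
$1+\varepsilon^2\sqrt n/(1-e^{-2})$ & 1.116 & 1.259 & 1.366\\
Simulated mean in \cite{NNS} & 1.127 & 1.257 & 1.360\\
\hline
\end{tabular}
\end{center}

\subsection{Identifiability on the boundary}\label{counter}
We justify the claim made in Remark \ref{boundary}. Let $H=1/2$, $\varepsilon=n^{-3/4}$, $\Theta=(-\pi,\pi)$, $\theta_0=0$, $x_0=0$ and
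\[
b(y,\theta)=1+\varphi_\theta(y)\sin\theta,\qquad\varphi_\theta(y)=1+\sqrt3\,y\cos\theta .
\]
Then $x_t=t$, and all hypotheses of both theorems of \cite{NNS} hold if (A2) is restricted to $\Theta$. However, $b(\cdot,\pm\pi)=b_0$. The contrast $L$ is $2\pi$-periodic, and it attains its minimum in $\Theta$ because $L(\pm\pi)=L(0)$. With $A(\theta)=\int_0^1\varphi_\theta(\bar X_t)^2dt>0$, formula \eqref{L} becomes
\[
L(\theta)=A(\theta)\sin^2\theta-2M(\varphi_\theta)\sin\theta\ \ge\ -M(\varphi_\theta)^2/A(\theta).
\]

For $a\in\{0,\pi\}$ put $I_a=\int_0^1\varphi_a(t)^2dt$ and $S_a=\int_0^1\varphi_a(t)\,dW_t$. If $\theta_n\to a$, then $A(\theta_n)\to I_a$ and $\varepsilon^{-1}M(\varphi_{\theta_n})\to S_a$, exactly as in Section \ref{normality}. Hence $\hat\theta\to0$ would imply $\liminf\varepsilon^{-2}\min L\ge-S_0^2/I_0$. On the other hand,
\[
\varepsilon^{-2}L(\pi-\varepsilon S_\pi/I_\pi)\to-S_\pi^2/I_\pi .
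\]
It follows that $\hat\theta\not\to\theta_0$ on the event $\{S_\pi^2/I_\pi>S_0^2/I_0\}$. Since $\int_0^1\varphi_0\varphi_\pi\,dt=0$, the variables $S_0/\sqrt{I_0}$ and $S_\pi/\sqrt{I_\pi}$ are independent and standard normal, so this event has probability $1/2$.

\end{document}
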